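# CUMULATIVE WEIGHTING VERSUS FIXED-PARAMETER CROSS-ENTROPY: AN EXPONENTIAL GAP FOR BERNOULLI MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based methods for global optimization repeatedly fit a distribution to weighted samples. The cross-entropy (CE) method weights an elite set of samples equally. Cumulative Weighting Optimization (CWO) derives its weights from a strictly concave weighting function. We show that this difference can change the running time exponentially. We consider product Bernoulli models with a uniform start, without frequency margins or mixture sampling. For every strictly concave weighting function, we construct a deterministic objective on $d$ bits that CWO optimizes with polynomially many evaluations, with high probability. CE needs $2^{\Omega(d)}$ evaluations on this objective for every sample size, elite size and smoothing parameter held fixed during the run, apart from at most one pair of sizes. That exception arises only for certain polynomial weighting functions, whose mean dynamics the pair reproduces. The lower bound extends to monotone parameter schedules whose elite sets are not too small, and it fails for unrestricted schedules.

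## 1 INTRODUCTION

Many discrete optimization problems offer little information beyond the ability to evaluate a candidate solution. Model-based methods approach them by sampling from a parametric distribution, ranking the samples, and refitting the distribution with more weight on the better ones. The CE method uses equal weights on the best few samples. Lin and Marcus (2013) proposed CWO, which takes its weights from a probability weighting function and has CE as a limiting case. They proved convergence of the exact dynamics, before sampling and projection. On one traveling salesman instance, their sampling algorithm had an average relative error of 6.0%, against 7.5% for CE. We ask how large such an advantage can be when CE is tuned to the objective.

Both methods belong to the information-geometric framework of Ollivier et al. (2017). Improvement guarantees in that framework (Akimoto and Ollivier 2013, Guilmeau et al. 2024) do not compare the running times of different weights. Arnold (2006) showed that optimal rank weights speed up evolution strategies on the sphere function by a constant factor. The closest work known to us is by Dang et al. (2021), continued by Dang et al. (2022). For populations that evolve by mutation, they exhibit functions on which suitably tuned tournament or ranking selection is efficient while truncation selection takes exponential time. We know of no corresponding separation for model-based methods. Here a new difficulty arises: CE with a small sample and a small step behaves like CWO with a strictly concave weighting function, so a lower bound for all tunings must distinguish one such function from another.

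For product Bernoulli models without margins or mixture sampling, we obtain a gap between polynomial and exponential time. It holds for every strictly concave weighting function and against every fixed tuning of CE whose mean dynamics differ from those of that function by more than a change of speed.

On most of the search space, our objective is a hash of one group of bits, perturbed slightly by a second group. The perturbation tests the curvature of the weighting function, and a method that fails a test stalls. The hash eventually stops acting like noise, because the model concentrates. We show that, by then, the model has almost certainly lost a bit value needed for the optimum.

Section 2 states the problem. Section 3 describes weighting functions and the tests. Section 4 constructs the objective and proves upper and lower bounds for it. Section 5 applies these bounds to CWO and CE and examines their sharpness.

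## 2 PROBLEM

We want to maximize a function $H:\{0,1\}^d\to\mathbb R$ that has a unique maximizer. For $\theta\in[0,1]^d$, let $g_\theta$ be the law of independent bits with means $\theta_i$, which we call *frequencies*. The initial frequencies are all $1/2$.

A *step* is specified by a sample size $N$, weights $\omega_1\ge\dots\ge\omega_N\ge0$ with sum 1, and a smoothing parameter $\alpha\in(0,1]$. It draws $N$ independent samples from $g_\theta$ and sorts them from best to worst as $X_{(1)},\dots,X_{(N)}$, breaking ties uniformly at random. The new parameter is

$$\theta'=(1-\alpha)\theta+\sum_{j=1}^N a_jX_{(j)},\qquad a_j:=\alpha\omega_j. \tag{1}$$

We write $\kappa:=\sum_j a_j^2$, so that $\alpha^2/N\le\kappa\le a_1$.

When $\alpha=1$, Equation (1) is the weight update and density projection of Algorithm 1 in Lin and Marcus (2013), with samples drawn from the current model alone. Taking $\omega_j=1/M$ for $j\le M$ gives the smoothed CE method with elite size $M$ (Costa et al. 2007), denoted by $\mathrm{CE}(M,N,\alpha)$. This includes the algorithms PBIL and UMDA without margins, as defined in Doerr and Zheng (2020).

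A *run* is a sequence of steps. The parameters of a step are chosen before its samples are drawn. They may depend on $H$, on the past, and on independent randomness. A run has *fixed parameters* if all its steps use the same ones, which may depend on $d$. Let $T$ be the number of samples drawn up to the first appearance of the maximizer.

## 3 WEIGHTING FUNCTIONS AND TESTS

**Definition 1** A *weighting function* is a nondecreasing Lipschitz map $u:[0,1]\to[0,1]$ with $u(0)=0$ and $u(1)=1$. Following Lin and Marcus (2013), we call it *optimal-seeking* if it is strictly concave.

For concave $u$, the algorithm $\mathrm{CWO}(u,N,\alpha)$ uses the weights $\omega_j=u(j/N)-u((j-1)/N)$. Every step has this form, by linear interpolation. For CE we can take $u(p)=\min(Np/M,1)$.

**Definition 2** The *selection curve* of a step is
$$v(p):=\mathbb E\,u(\mathrm{Bin}(N,p)/N)-p.$$

Bernstein polynomials preserve monotonicity, concavity and Lipschitz bounds. Hence $v$ is concave, $v(0)=v(1)=0$, and $0\le v(p)\le1-p$.

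For $X\sim g_\theta$, let $W(x)$ be the slope of the chord of $v$ between $\mathbb P(H(X)>H(x))$ and $\mathbb P(H(X)\ge H(x))$. Then $W$ is a nondecreasing function of $H$, and $\mathbb EW(X)=0$.

**Lemma 1** We have $\mathbb E[\theta'-\theta]=\alpha f(\theta)$, where
$$f_i(\theta):=\mathbb E[W(X)(X_i-\theta_i)]. \tag{2}$$
If $u$ is $L$-Lipschitz, then $|W|\le L$ and $\operatorname{Var}\theta'_i\le2L^2\alpha^2/N$.

*Proof.* If $\mathbb P(H\ge t)=p$, the samples with $H\ge t$ have expected total weight $p+v(p)$. Thus the level $H=t$ receives expected weight $\mathbb P(H=t)(1+W)$. Given the objective values and the tie-breaking, each sample has law $g_\theta$ conditioned on its level. Summing over the levels gives (2). The bound on $W$ follows from $-1\le v'\le L-1$.

Break ties with independent labels attached to the samples. Replacing one labeled sample changes its own contribution to $\theta_i'$ by at most $a_1$. It shifts a consecutive range of other samples by one rank, which changes their weights by at most $a_1$ in total. Since $a_1\le L\alpha/N$, the Efron–Stein inequality gives the variance bound. $\square$

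Let $K\ge16$ be a power of two, and let $\mathcal C:=\{2,\dots,K-1\}$. For a concave curve $v$, put

$$\mu_c(v):=2v\Big(\frac cK\Big)-v\Big(\frac{c-1}K\Big)-v\Big(\frac{c+1}K\Big)\ge0,\qquad \mu(v):=\sum_{c\in\mathcal C}\mu_c(v).$$

**Definition 3** Fix $\delta>0$ and dyadic rationals $t_c\in[-1,1]$ for $c\in\mathcal C$. Let $\psi_c(v):=\mu_c(v)-t_c\mu(v)$. A step with selection curve $v$ *passes* if $\psi_c(v)\ge\delta$ for every $c\in\mathcal C$. It *fails test $c$* if $\psi_c(v)\le-\delta\mu(v)$.

A step with $\mu(v)=0$ fails every test. We always have $|\psi_c|\le2\mu$ and $\mu\le v(1/K)+v(1-1/K)\le4v(1/2)$. In particular, a passing step has $v(1/2)\ge\delta/8$.

## 4 AN OBJECTIVE THAT TESTS THE WEIGHTS

Fix $K$, $\delta$, the numbers $t_c$, and an integer $R\ge1$. Throughout this section $n$ is sufficiently large. Implicit constants depend only on these fixed quantities and, where it appears, on $L$.

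Let $d=3n$. Write $x=(y,z)$ and $y=(y^1,y^2)$, where $y^1,y^2,z\in\{0,1\}^n$. The number of ones in a string is denoted by $|\cdot|$.

Put $r:=2\lfloor e^{-30}n\rfloor$. Choose an $r\times n$ matrix $A$ over $\mathbb F_2$ such that every nontrivial sum of rows has at least $n/4$ ones. A random matrix has this property with probability at least $1-2^re^{-n/8}>0$. Let $\xi:=A(y^1+y^2)$, and read the two halves of $\xi$ as binary fractions $U,V\in[0,1)$.

Let $\Lambda:=\lfloor n/(10KR)\rfloor$. Divide $[0,\infty)$ into *segments* $[j\Lambda,(j+1)\Lambda)$, and color them cyclically with the elements of $\mathcal C$. Write $\chi(s)$ for the color at $s$. Let $\epsilon$ be the power of two in $(n^{-2}/2,n^{-2}]$. For integers $0\le s\le n$, define

$$F_c(s):=\frac cK+\epsilon\sum_{j=0}^{s-1}\big(1\{\chi(j)=c\}-t_{\chi(j)}\big),\qquad c\in\mathcal C,$$

and $F_c(s):=c/K$ for $c\in\{0,1,K\}$. Each $F_c(s)$ is a multiple of $2^{-r/2}$ within $2/n$ of $c/K$. The *class* $C\in\{1,\dots,K\}$ of $x$ is determined by $F_{C-1}(|z|)\le U<F_C(|z|)$. Our objective is

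$$H(x):=\begin{cases}|y|,&z=\mathbf 1,\\ -C-V,&z\ne\mathbf 1.\end{cases} \tag{3}$$

Its unique maximizer is the all-ones string. The term $V$ serves only to make ties rare. We write a sample as $X=(Y,Z)$ and let $S(\theta):=\mathbb E|Z|$.

**Definition 4** A parameter $\theta$ is *diffuse* if, in each of the blocks $y^1$ and $y^2$,
$$\Big|\prod_{i\in I}(1-2\theta_i)\Big|\le2^{-4r}$$
for the support $I$ of every nontrivial sum of rows of $A$.

These products are the nontrivial Fourier coefficients of the laws of $AY^1$ and $AY^2$. By Fourier inversion, both laws are within total variation distance $2^{-3r}$ of uniform when $\theta$ is diffuse. This use of a linear code to remove bias is standard (e.g., Lacharme 2008). Since the blocks are independent, we obtain the following fact.

> (U) If $\theta$ is diffuse and $b\in\{1,2\}$, the law of $(\xi,Y^b,Z)$ is within $2^{-3r}$ of the law in which $\xi$ is uniform and independent of $(Y^b,Z)$.

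In an *ideal step*, each sample receives an independent uniform $\xi$, and all samples are ranked by $-C-V$. The next lemma explains the construction: the drift of the $z$-frequencies is governed by the test that colors the current segment.

**Lemma 2** In an ideal step, each coordinate $i$ of $z$ satisfies
$$f_i=\epsilon K\theta_i(1-\theta_i)\Big(\mathbb E\,\psi_{\chi(J_i)}(v)+O(\mu(v)/n)\Big),\qquad J_i:=|Z|-Z_i.$$

*Proof.* Let $G_c:=\mathbb P(C\le c)=\mathbb EF_c(|Z|)$, and let $m_c$ be the slope of the chord of $v$ on $[G_{c-1},G_c]$. Since $V$ is independent of $(C,Z)$, we may replace $W$ in (2) by its class average $m_C$. Summation by parts gives

$$f_i=\sum_{c<K}(m_c-m_{c+1})\operatorname{Cov}(Z_i,1\{C\le c\}). \tag{4}$$

The covariance is zero for $c=1$. For $c\in\mathcal C$ it equals

$$\epsilon\,\theta_i(1-\theta_i)\,\mathbb E\big[1\{\chi(J_i)=c\}-t_{\chi(J_i)}\big]. \tag{5}$$

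It remains to show that $m_c-m_{c+1}=K\mu_c+O(\mu/n)$ for $c\in\mathcal C$. Subtract an affine function from $v$ to obtain a curve $\tilde v$ that vanishes at $1/K$ and at 1. This changes neither side. Telescoping gives $\mu=\tilde v(2/K)+\tilde v(1-1/K)$. By concavity, $0\le\tilde v\le K\mu$ on $[1/K,1]$, and so $\tilde v$ is $2K^2\mu$-Lipschitz on $[3/(2K),1-1/(2K)]$. The claim follows because $G_1=1/K$, $G_K=1$, and $|G_c-c/K|\le2/n$. $\square$

A random variable $\zeta$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{t(\zeta-\mathbb E\zeta)}\le e^{t^2\sigma^2/2}$ for all real $t$. A two-sided tail bound $4e^{-t^2/\sigma^2}$ about any constant gives proxy $O(\sigma^2)$. Proxies add for independent variables, and their square roots add for arbitrary ones (see Boucheron et al. 2013).

**Lemma 3** In an ideal step, $S(\theta')-S(\theta)$ has variance proxy $O(\kappa n)$.

*Proof.* Condition on the values $(C,V)$ of all samples and on the tie-breaking. The strings $Z_{(j)}$ are then independent. In class $c$, their density relative to the product law is
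$$\frac{F_c(|z|)-F_{c-1}(|z|)}{G_c-G_{c-1}}\le2.$$
Hoeffding's inequality bounds the tails of $|Z_{(j)}|-S(\theta)$ by $4e^{-2t^2/n}$. Hence the increment has conditional proxy $O(\kappa n)$, and $e_c:=\mathbb E[\,|Z|-S(\theta)\mid C=c]=O(\sqrt n)$.

Let $\hat G_c$ be the fraction of samples in classes at most $c$. The conditional mean of the increment is $\alpha\sum_c(u(\hat G_c)-u(\hat G_{c-1}))e_c$. For $c\ge1$, every chord of $u$ with an endpoint at $G_c$ has slope at most $u(G_c)/G_c\le K$. By Hoeffding's inequality, $u(\hat G_c)$ therefore has proxy $O(1/N)$. The conditional mean has proxy $O(\alpha^2n/N)=O(\kappa n)$. $\square$

We first show that passing all tests is enough for efficient optimization when the sampling error is small.

**Theorem 4** Let $u$ be a concave $L$-Lipschitz weighting function, and let $n^{20}\le N/\alpha\le2n^{20}$. If the step of $\mathrm{CWO}(u,N,\alpha)$ passes, then on objective (3) we have $T=O(n^{23})$ with probability $1-O(1/n)$.

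*Proof.* Put $q:=\mathbb P(Z=\mathbf 1)$, $D:=n-\mathbb E|Z|$ and $D^y:=2n-\mathbb E|Y|$. Note that $1-q\le D$. We establish four drift estimates for states whose frequencies are all at least $1/3$.

(a) *If $\theta$ is diffuse, each coordinate of $z$ has $f_i\ge\Omega(q+\epsilon)(1-\theta_i)-e^{-\Omega(n)}$.*

We may assume $q<1$. By (U), making $\xi$ uniform changes $f_i$ by at most $N2^{-3r}$. Treat $\{Z=\mathbf 1\}$ as a new class 0. Equation (4) then holds with the sum starting at $c=0$ and with $G_c=\mathbb EF_c(|Z|)+q(1-F_c(n))$. Each covariance gains the term $q(1-\theta_i)(1-F_c(n))$.

All differences $m_c-m_{c+1}$ are nonnegative. Also $m_0\ge0$, and $m_K\le-2v(1/2)$ because $G_{K-1}\ge1/2$. The new terms therefore contribute at least
$$\frac{q(1-\theta_i)(m_0-m_K)}{2K}=\Omega(q)(1-\theta_i).$$
Since $v$ is $L$-Lipschitz, $m_c-m_{c+1}=K\mu_c+O(q+1/n)$ for $c\in\mathcal C$. The terms (5) thus contribute at least $\epsilon\theta_i(1-\theta_i)(K\delta-O(q+1/n))$. Adding the two contributions proves (a).

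(b) *If $D<\min(\delta/8,1/2)$, each coordinate of $z$ has $f_i\ge0$.*

Here $q>1/2$ and $v(q)\le D<v(1/2)$, so $v$ decreases on $[q,1]$. Thus $W\le0$ whenever $Z\ne\mathbf 1$, and $f_i=-\mathbb E[W(1-Z_i)]\ge0$.

For a coordinate of $y$, split (2) as $f_i=f_i^++f_i^-$, according to whether $Z=\mathbf 1$ or not.

(c) *We have $f_i^+\ge0$, $\|f^+\|_2\le Lq$ and $|f_i^-|\le LD$. If $\theta$ is diffuse, then also $|f_i^-|\le e^{-\Omega(n)}$.*

Indeed, $f_i^+=q\operatorname{Cov}(W(Y,\mathbf 1),Y_i)$. The first two claims follow from monotonicity in $y_i$ and from Bessel's inequality. The third follows from $|W|\le L$. The last follows from (U), because $W$ is a function of $(\xi,Z)$ when $Z\ne\mathbf 1$.

(d) *The sum of $f_i$ over the coordinates of $y$ is at least $\Omega(D^y/n)-O(nD)$.*

With $p_t:=\mathbb P(|Y|\ge t)$, we have
$$\sum_if_i^+=\sum_{t=1}^{2n}\big(v(qp_t)-v(q)p_t\big)\ge2v(1/2)\sum_{t=1}^{2n}\min(p_t,1-p_t)-O(nD).$$
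The last sum is the mean absolute deviation of $|Y|$ from its median. It is at least $\operatorname{Var}|Y|/(2n)\ge D^y/(6n)$. Together with (c), this proves (d).

Now write each frequency as $1/2$ plus its accumulated drift plus a martingale. By Lemma 1, the martingale increments have conditional variance $O(\alpha n^{-20})$. By Doob's inequality and a union bound, all $3n$ martingales stay within $n^{-7}$ of zero for $n^4/\alpha$ steps, with probability $1-O(1/n)$. We work on this event and within this time horizon.

Let $k_1$ be the first time at which $D\le n^{-5}$. We claim that up to time $k_1$ the state is diffuse and all frequencies are at least $1/3$. Suppose this holds before some time $k\le k_1$. By (a) and (c), all frequencies at time $k$ are at least $1/2-o(1)$. Let $\tilde D$ be $D$ with its martingale part removed, so that $|\tilde D-D|\le n^{-6}$. For $j<k$, estimate (a) gives
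$$\tilde D_{j+1}\le\big(1-\Omega(\alpha(q_j+\epsilon))\big)\tilde D_j.$$
Since $\tilde D_0=n/2$ and $\tilde D_{k-1}\ge n^{-5}/2$, it follows that

$$\sum_{j<k}\alpha(q_j+\epsilon)=O(\log n). \tag{6}$$

By (c), the $y$-frequencies have moved a Euclidean distance $O(\log n)$. All but $O(\log^2n)$ of them thus satisfy $|1-2\theta_i|\le1/2$. Each product in Definition 4 has modulus at most $2^{-n/4+O(\log^2n)}$, so the state at time $k$ is diffuse. This proves the claim, and (6) gives $\alpha k_1=O(n^2\log n)$.

After time $k_1$, estimate (b) keeps $D\le2n^{-5}$, and (c) keeps every $y$-frequency above $1/2-o(1)$. By (d), the drift lowers $D^y$ by $\Omega(\alpha n^{-2})$ per step while $D^y>1/n$. The run therefore reaches a state with $D+D^y\le2/n$ within $O(n^3/\alpha)$ steps, which use $O(n^{23})$ samples. A sample from such a state is the maximizer with probability at least $1-2/n$. $\square$

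The lower bound rests on the loss of diversity in coordinates that selection ignores. In a *neutral step*, a frequency $p$ becomes $p'=(1-\alpha)p+\sum_ja_jB_j$, where the $B_j$ are independent Bernoulli variables with mean $p$. Directly,

$$\mathbb Ep'=p,\qquad\mathbb E\,p'(1-p')=(1-\kappa)p(1-p). \tag{7}$$

Doerr and Zheng (2020) showed that CE with fixed parameters stops sampling one value of a neutral bit after $O(1/\kappa)$ steps in expectation. We need a version for general weights and adaptive runs. Its proof uses the moment duality of population genetics (e.g., Möhle 1999).

**Lemma 5** Let $h\ge2$, $a_1\le1/h$ and $\ell\ge4$. Put $s:=\kappa\min(\ell,h)/8$ and $\ell':=\ell(1+s)$. A neutral step satisfies
$$\mathbb E(1-p')^{\ell'}\ge(1-p)^\ell.$$

*Proof.* Let $m:=\lfloor\ell'\rfloor$. Throw $m$ balls independently, each landing in box $j$ with probability $a_j$ and in no box with probability $1-\alpha$. Let $\nu$ count the balls that land in an already occupied box. Expanding the power gives $\mathbb E(1-p')^m=\mathbb E(1-p)^{m-\nu}$. Since $1-(1-a_j)^i\ge a_j\min(i,h)/2$ and $m-1\ge\ell/2$,
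$$\mathbb E\nu=\sum_ja_j\sum_{i=0}^{m-1}\big(1-(1-a_j)^i\big)\ge\frac{\kappa m}4\min(m-1,h)\ge ms.$$
Two applications of Jensen's inequality give
$$\mathbb E(1-p')^{\ell'}\ge\big(\mathbb E(1-p')^m\big)^{\ell'/m}\ge(1-p)^{\ell(1-s^2)}\ge(1-p)^\ell.\qquad\square$$

The next lemma holds for every objective. It shows that selection is unlikely to recover a sufficiently small frequency.

**Lemma 6** Start a run at any $\theta$. Suppose that it draws at most $\ell$ samples, or that all its steps satisfy $N/\alpha\le\ell$. For any set $I$ of coordinates, the probability that it samples the all-ones string is at most $\prod_{i\in I}(1-(1-\theta_i)^\ell)$.

*Proof.* Let $b_m$ be the product of the factors $1-\alpha$ over the steps completed before sample $m$. Under either hypothesis, $\sum_mb_m\le\ell$; in the second case this follows by telescoping. As long as coordinate $i$ has shown only zeros, its frequency at sample $m$ is $b_m\theta_i$.

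Take independent uniform variables $\zeta_i$ on $[0,1]$. Generate the run so that coordinate $i$ shows its first one at the least $m$ with $\zeta_i>\prod_{j\le m}(1-b_j\theta_i)$, and use fresh randomness for that coordinate afterwards. This gives the correct law because $b_m$ is determined before sample $m$. Since $1-b_j\theta_i\ge(1-\theta_i)^{b_j}$, a one can appear only if $\zeta_i>(1-\theta_i)^\ell$. These events are independent. $\square$

**Definition 5** A run is *regular* if there is a deterministic $h\ge2$ such that every step satisfies
$$1/a_1\ge h\ge\min\big(n,\ln(N/\alpha)\big).$$
It is *obstructed* if, in every realization, its steps can be divided into at most $R$ consecutive intervals such that the steps within each interval fail a common test.

For CE, regularity holds if $M/\alpha\ge n$ throughout. If $N/\alpha$ is polynomially bounded, a sufficiently large multiple of $\log n$ can replace $n$. From now on, let $B:=2^{r/2}=2^{\Omega(n)}$.

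**Theorem 7** Every regular obstructed run on objective (3) satisfies $\mathbb P(T\le B)\le e^{-\Omega(n)}$.

*Proof.* Write $S_k:=S(\theta_k)$. Set $\ell_0:=4$, and obtain $\ell_{k+1}$ from $\ell_k$ as in Lemma 5. Let $\tau$ be the first $k$ at which one of the following occurs:

1. $\ell_k\ge e^h$;
2. $\theta_k$ is not diffuse;
3. $S_k>0.7n$;
4. completing step $k$ would bring the number of samples above $B$.

We first bound the accumulated sampling variance. Note that $s\le1/8$ in Lemma 5. If $\ell_k\le h$, then $1/\ell_k-1/\ell_{k+1}\ge\kappa_k/9$. Otherwise $\ln(\ell_{k+1}/\ell_k)\ge\kappa_kh/9$. Since $\ell_\tau\le9e^h/8$, summing these inequalities gives

$$\sum_{k<\tau}\kappa_k\le9/4+9<12. \tag{8}$$

When $S_k\le0.7n$, a sample has $Z=\mathbf 1$ with probability at most $e^{-0.3n}\le2^{-3r}$. Fix $b\in\{1,2\}$. By (U), each step $k<\tau$ can be coupled with an ideal step so that the new frequencies on $y^b$ and $z$ agree, except with probability $2N_k2^{-3r}$. These errors sum to at most $\eta:=2B2^{-3r}$. In an ideal step, the $y$-frequencies make independent neutral steps.

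*Condition 2 is unlikely.* Let
$$\beta_k:=\frac{e^{-24}}{8\prod_{j<k}(1-\kappa_j)}.$$
By (8) and $\kappa_j\le1/2$, we have $\beta_k\le1/8$ for $k\le\tau$. For a block and a set $I$ from Definition 4, consider
$$Q_k:=\prod_{i\in I}\big(1-4\beta_k\theta_{k,i}(1-\theta_{k,i})\big)\in[0,1].$$
By (7), an ideal step preserves its expectation. Our choice of $r$ then gives
$$\mathbb EQ_\tau\le e^{-\beta_0n/4}+\eta\le3B2^{-3r}.$$
The inequality $1-\beta t\ge(1-t)^\beta$, for $\beta,t\in[0,1]$, shows that $Q_k\ge|\prod_{i\in I}(1-2\theta_{k,i})|^{1/4}$. A violation of Definition 4 thus forces $Q_\tau>2^{-r}$ for one of at most $2^{r+1}$ choices. By Markov's inequality, this has probability at most $6B2^{-r}=e^{-\Omega(n)}$.

*Condition 3 is unlikely.* Except with probability $\eta$, all increments of $S$ before $\tau$ equal the coupled ideal increments. By Lemma 3, Equation (8) and the exponential maximal inequality, their martingale part stays within $\Lambda/20$ of zero, except with probability $2e^{-\Omega(\Lambda^2/n)}=e^{-\Omega(n)}$. Assume that both events hold.

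By Lemma 2, the ideal drift of $S$ is always at most 1. Suppose that a step fails test $c$ and that $S_k$ lies in the middle half of a segment of color $c$. Hoeffding's inequality gives $\chi(J_i)=c$ with probability $1-o(1)$. The bracket in Lemma 2 is then at most $(-\delta+o(1))\mu(v)$, so the drift is nonpositive.

Consider an interval of steps that all fail test $c$. A whole segment of color $c$ lies within distance $K\Lambda$ above the initial value of $S$. Suppose that $S$ crosses the middle half of this segment during the interval. From its last position below the middle half to its first position above it, $S$ rises by more than $\Lambda/2$. The drift contributes at most 1 to this rise, and the martingale at most $\Lambda/10$, which is a contradiction. Applying this to each interval gives $S_k\le n/2+RK\Lambda\le0.6n$ for all $k\le\tau$.

*After condition 1, success is unlikely.* Let
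$$\Pi_k:=\prod_i\big(1-(1-\theta_{k,i})^{\ell_k}\big),$$
with the product taken over the block $y^1$. By Lemma 5, an ideal step does not increase its expectation. Hence $\mathbb E\Pi_\tau\le(15/16)^n+\eta$. If $h\ge n$, then $B\le e^h$. If $h<n$, then every step has $N/\alpha\le e^h$. In both cases, Lemma 6 shows that under condition 1 the conditional probability of success from time $\tau$ on, within the first $B$ samples, is at most $\Pi_\tau$.

It remains to consider samples drawn before $\tau$, or in step $\tau$ when only condition 4 holds. They come from states with $S\le0.7n$. Together they contribute at most $Be^{-0.3n}$ to $\mathbb P(T\le B)$. $\square$

For the methods we wish to compare, regularity is not needed when the parameters are fixed.

**Theorem 8** Consider $\mathrm{CE}(M,N,\alpha)$, or $\mathrm{CWO}(u,N,\alpha)$ with $u$ concave and $L$-Lipschitz, with any fixed parameters. If its step fails some test, then on objective (3) we have $\mathbb P(T\le B)\le e^{-\Omega(n)}$.

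*Proof.* Let $h:=\min(n,\max(2,\ln(N/\alpha)))$. If $a_1\le1/h$, Theorem 7 applies. We therefore assume $a_1>1/h\ge1/n$. This gives $N/\alpha<Lh$ in the Lipschitz case and $M/\alpha<h$ in the CE case.

*Case 1: the Lipschitz case, or CE with $N\le n^{K+2}$.* Here $N/\alpha$ is polynomially bounded, so $h=O(\log n)$ and $N/\alpha\le e^h$. The number $M$ of positive weights is $O(\log n)$, and $\kappa\ge a_1^2>h^{-2}$. Put $k:=\lceil h^3\rceil$.

Generate every sampled bit by comparing its frequency with an independent uniform variable. There are at most $N^{Mk}=e^{O(\log^5n)}$ ways to prescribe which sample indices receive the positive weights during the first $k$ steps. Each prescription defines a process on the same uniform variables, and the actual run coincides with one of them.

Under a prescription, the coordinates make independent neutral steps. In particular, each sample is uniform on $\{0,1\}^d$. The inequality $1-(1-p)^\ell\le p+\ell p(1-p)$, valid for $\ell\ge1$, and Equation (7) give
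$$\mathbb E\big[1-(1-\theta_{k,i})^{e^h}\big]\le\tfrac12+\tfrac14e^h(1-\kappa)^k\le\tfrac34.$$
Apply Lemma 6 to the actual run at time $k$, and bound the resulting product by its sum over all prescriptions. We obtain
$$\mathbb P(T<\infty)\le N^{Mk}\big(Nk2^{-d}+(3/4)^d\big)=e^{-\Omega(n)}.$$

*Case 2: CE with $N>n^{K+2}$.* Consider the same algorithm on the objective $H^0:=-1\{U\ge1/K\}-V$, which ignores $z$. Each of its samples has $Z=\mathbf 1$ with probability $2^{-n}$. The runs on $H$ and $H^0$ can be coupled to agree as long as no sample has $Z=\mathbf 1$ and every step has at least $M$ samples with $U<1/K$.

The condition $U<1/K$ has the form $A'y=0$, where $A'$ is a binary matrix with $\log_2K$ rows. Initially it has probability $1/K$. Suppose that an elite sample $y^*$ of the preceding step satisfied it. Then $p_i:=\mathbb P(Y_i=y_i^*)\ge a_1\ge1/n$ for all $i$.

Group the coordinates by their column of $A'$. There are at most $K$ groups. In each group, the number of disagreements with $y^*$ is even with probability
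$$\tfrac12\Big(1+\prod_i(2p_i-1)\Big)\ge1/n,$$
because a negative product contains a factor of modulus at most $1-2/n$. Hence $\mathbb P(A'Y=0)\ge n^{-K}$.

The expected number of samples with $U<1/K$ is therefore at least $n^2$, whereas $M<n$. By Chernoff's inequality, fewer than $M$ occur with probability at most $e^{-n^2/8}$. Induction over the steps gives $\mathbb P(T\le B)\le B(2^{-n}+e^{-n^2/8})$. $\square$

## 5 COMPARISON WITH CROSS-ENTROPY

We now choose tests that a given weighting function passes and that CE fails. Let $v_{M,N}$ be the selection curve of CE. It is zero when $M=N$. For $M<N$, differentiating the Bernstein polynomial gives

$$-v_{M,N}''(p)=\frac{N(N-1)}M\binom{N-2}{M-1}p^{M-1}(1-p)^{N-M-1}. \tag{9}$$

**Definition 6** The pair $(M,N)$ is a *twin* of an optimal-seeking function $w$ if $v_{M,N}$ is a positive multiple of $v_w(p):=w(p)-p$.

By Lemma 1, the mean update of a twin is a constant multiple of the infinite-sample CWO update, on every objective. By (9), $w$ has at most one twin. It has one exactly when it is a polynomial whose second derivative is a negative multiple of $p^a(1-p)^b$ for integers $a,b\ge0$. For example, $2p-p^2$ has the twin $(1,2)$. The weighting function in the experiment of Lin and Marcus (2013) has a logistic derivative. For each fixed positive value of its steepness parameter, it is optimal-seeking and has no twin.

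When $\mu(v)>0$, we call the probability vector $\pi(v):=(\mu_c(v)/\mu(v))_{c\in\mathcal C}$ the *profile* of $v$.

**Lemma 9** Let $w$ be a concave weighting function other than the identity. Consider powers of two $K\ge16$ large enough that $\mu(v_w)>0$, and continuous concave curves $v$ that vanish at 0 and 1.

1) If $v$ does not have the profile of $v_w$ for some $K$, the same holds for all larger $K$. Such a $K$ exists unless $v$ is a positive multiple of $v_w$.

2) Fix $K$, and let $\mathcal V$ be a set of selection curves whose profiles, where defined, are bounded away from $\pi(v_w)$. Then the tests can be chosen so that every curve in $\mathcal V$ fails some test, while $\mathrm{CWO}(w,N,\alpha)$ passes for all large $N$.

*Proof.* The profiles agree exactly when $v-\lambda v_w$ is affine on $\{1/K,\dots,1\}$ for some $\lambda>0$. This $\lambda$ is unique, and the property passes to coarser grids with the same $\lambda$. If it holds for every $K$, continuity and the endpoint values give $v=\lambda v_w$. This proves the first claim.

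Profiles are probability vectors, so there is an $\eta\in(0,1]$ such that every profile from $\mathcal V$ has a coordinate with $\pi_c(v)\le\pi_c(v_w)-\eta$. Choose dyadic numbers $t_c$ between $\pi_c(v_w)-2\eta/3$ and $\pi_c(v_w)-\eta/3$. Put $\delta:=\eta\min(1,\mu(v_w))/4$. Then $v$ fails the test at each such coordinate, while $\psi_c(v_w)>\delta$ for every $c$. The selection curves of $\mathrm{CWO}(w,N,\alpha)$ converge to $v_w$ as $N\to\infty$, so they eventually pass. $\square$

The next theorem is our main result. Its third part covers monotone changes of the sample size and elite fraction, such as those in Step 4 of Algorithm 1 in Lin and Marcus (2013).

**Theorem 10** Let $w$ be an optimal-seeking weighting function. There is a $\gamma>0$ and, for every sufficiently large $n$, an objective on $\{0,1\}^{3n}$ with a unique maximizer on which the algorithms of Section 2 satisfy the following.

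1) For each constant $\alpha\in(0,1]$, $\mathrm{CWO}(w,\lceil\alpha n^{20}\rceil,\alpha)$ has $T=O(n^{23})$ with probability $1-O(1/n)$.

2) For all $1\le M\le N$ and $\alpha\in(0,1]$, possibly depending on $n$, such that $(M,N)$ is not a twin of $w$, $\mathrm{CE}(M,N,\alpha)$ satisfies
$$\mathbb P(T\le e^{\gamma n})\le e^{-\gamma n}.$$

3) The same bound holds for every regular CE run that never uses a twin and in which $N_k$ is nondecreasing and $M_k=\lceil\rho_kN_k\rceil$, with $\rho_k\in(0,1]$ nonincreasing. The values $N_k$, $\rho_k$ and $\alpha_k$ may be chosen adaptively.

*Proof.* We first examine the CE profiles for fixed $K$ and large $N$. Let $M<N$ and $\varphi:=-v_{M,N}''$. Then
$$\mu_c=\int_0^1\big(1/K-|p-c/K|\big)_+\,\varphi(p)\,dp.$$
Consequently,
$$\mu_{K-1}\le K^{-2}\sup_{[3/4,1]}\varphi,\qquad \mu\ge(10K)^{-1}\inf_{[0.6,0.7]}\varphi.$$
If $M\le N/2+1$, Equation (9) gives $(\ln\varphi)'\le5-0.4N$ on $[0.6,1)$. Thus $\pi_{K-1}(v_{M,N})\to0$ as $N\to\infty$, uniformly over these $M$. The reflected argument gives $\pi_2(v_{M,N})\to0$ uniformly over $N/2\le M<N$. In contrast, every coordinate of $\pi(v_w)$ is positive, by strict concavity.

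For $K=16$, only finitely many pairs can therefore have the profile of $v_w$. By Lemma 9, we can enlarge $K$ until only a twin has this profile. For this $K$, choose $N_1$ so that, when $N\ge N_1$, the coordinate shown above to tend to zero is at most half of the corresponding coordinate of $\pi(v_w)$. There are finitely many pairs with $N<N_1$. The profiles of all pairs other than the twin are thus bounded away from $\pi(v_w)$.

Choose the tests as in Lemma 9, with $\eta\le\min_c\pi_c(v_w)/2$. Every pair other than the twin fails a test. For $N\ge N_1$, a pair fails test 2 if $M\ge N/2$, and it fails test $K-1$ if $M\le N/2+1$. Take objective (3) with $R:=N_1^2+2$. Theorems 4 and 8 give the first two claims.

In the third claim, the steps with $N_k<N_1$ form at most $N_1^2$ intervals on which $(M_k,N_k)$ is constant. The remaining steps form at most one interval with $\rho_k>1/2$ and one with $\rho_k\le1/2$. The run is obstructed, and Theorem 7 applies. $\square$

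Uniform sampling finds the maximizer in $2^{3n}$ evaluations on average, so the exponent in Theorem 10 has the largest possible order. By a union bound, restarts with any collection of the excluded tunings also need exponentially many evaluations. Three of the restrictions in the theorem cannot simply be dropped.

*The twin succeeds.* A twin passes the tests after $\delta$ is decreased, which does not change the objective. By Theorem 4, it optimizes the objective in $O(n^{23})$ evaluations, with high probability, when $\alpha=Nn^{-20}$.

*Unrestricted schedules succeed.* Concave weighting functions are mixtures of truncations, a fact familiar from risk measures (Kusuoka 2001). Let $\omega_j$ be the weights of $w$ for a large constant $N$, with $\omega_{N+1}:=0$. At each step, draw the elite size $M$ with probability $M(\omega_M-\omega_{M+1})$. The expected weight of rank $j$ is then $\omega_j$. With $\alpha=Nn^{-20}$, each frequency has the mean update of $\mathrm{CWO}(w,N,\alpha)$ and variance at most $\alpha^2=O(\alpha n^{-20})$. The proof of Theorem 4 uses only these two properties of the update, so this CE run succeeds too.

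*Uniform mixing at a fixed rate removes the upper bound.* Suppose that $N\ge n$ and that each sample is replaced by a uniform string with fixed probability $\lambda>0$. With probability $1-e^{-\Omega(n)}$, every step within the first $e^{\Omega(n)}$ evaluations contains at least $\lambda N/2$ such strings, each at Hamming distance at least $0.4d$ from the maximizer. Their total weight is at least $b:=1-w(1-\lambda/2)>0$. The mean distance of the model from the maximizer then stays at least $0.4bd$. The model samples the maximizer with probability at most $e^{-0.4bd}$, whatever the objective.

Finally, the same construction compares two weighting functions with each other.

**Corollary 11** Let $w$ and $u$ be concave weighting functions, neither of them the identity, such that $v_u$ is not a multiple of $v_w$. There are objectives on $\{0,1\}^{3n}$ for which the first claim of Theorem 10 holds, while $\mathrm{CWO}(u,N,\alpha)$ obeys the bound of the second claim for all $N$ and $\alpha$. The only exceptions are the finitely many $N$ whose selection curve is a positive multiple of $v_w$.

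*Proof.* By Lemma 9, choose $K$ so that the profiles of $v_u$ and $v_w$ are defined and differ. The selection curves of $u$ converge to $v_u$, so only finitely many of them have the profile of $v_w$. Enlarge $K$ until only the positive multiples of $v_w$ do. The remaining profiles converge to $\pi(v_u)\ne\pi(v_w)$ and are therefore bounded away from $\pi(v_w)$. Now apply Lemma 9 and Theorems 4 and 8, with $R=1$. $\square$

If $w(p)=\min(p/\rho,1)$ with $0<\rho<1$, there are no exceptions, since selection curves are polynomials. Thus truncation can in turn be exponentially faster than any given optimal-seeking function with fixed parameters.

## 6 CONCLUSION

For product Bernoulli models without margins or mixture sampling, an optimal-seeking weighting function can outperform every fixed tuning of CE by an exponential factor, except for a twin that shares its mean dynamics. The reverse gap also occurs, so neither method dominates the other. The objectives are built for this purpose and the results are asymptotic; we have not optimized the constants or the polynomial exponent. Whether a similar gap exists with frequency margins, or for traveling salesman problems, is left open.

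## REFERENCES

- Akimoto, Y., and Y. Ollivier. 2013. "Objective Improvement in Information-Geometric Optimization". In *Foundations of Genetic Algorithms XII*. arXiv:1211.3831.
- Arnold, D. V. 2006. "Weighted Multirecombination Evolution Strategies". *Theoretical Computer Science* 361 (1): 18–37.
- Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.
- Costa, A., O. D. Jones, and D. Kroese. 2007. "Convergence Properties of the Cross-Entropy Method for Discrete Optimization". *Operations Research Letters* 35 (5): 573–580.
- Dang, D.-C., A. Eremeev, and P. K. Lehre. 2021. "Escaping Local Optima with Non-Elitist Evolutionary Algorithms". In *Proceedings of the AAAI Conference on Artificial Intelligence* 35.
- Dang, D.-C., A. Eremeev, P. K. Lehre, and X. Qin. 2022. "Fast Non-Elitist Evolutionary Algorithms with Power-Law Ranking Selection". In *Proceedings of the Genetic and Evolutionary Computation Conference*, 1372–1380.
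- Doerr, B., and W. Zheng. 2020. "Sharp Bounds for Genetic Drift in Estimation of Distribution Algorithms". *IEEE Transactions on Evolutionary Computation* 24 (6): 1140–1149.
- Guilmeau, T., E. Chouzenoux, and V. Elvira. 2024. "A Divergence-Based Condition to Ensure Quantile Improvement in Black-Box Global Optimization". arXiv:2402.01277.
- Kusuoka, S. 2001. "On Law Invariant Coherent Risk Measures". *Advances in Mathematical Economics* 3: 83–95.
- Lacharme, P. 2008. "Post-Processing Functions for a Biased Physical Random Number Generator". In *Fast Software Encryption*. Springer.
- Lin, K., and S. I. Marcus. 2013. "Cumulative Weighting Optimization: The Discrete Case". In *Proceedings of the Winter Simulation Conference*.
- Möhle, M. 1999. "The Concept of Duality and Applications to Markov Processes Arising in Neutral Population Genetics Models". *Bernoulli* 5 (5): 761–777.
- Ollivier, Y., L. Arnold, A. Auger, and N. Hansen. 2017. "Information-Geometric Optimization Algorithms: A Unifying Picture via Invariance Principles". *Journal of Machine Learning Research* 18 (18): 1–65.
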